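# Maximal Dilators: A Short Proof of the Coarsening Theorem for Atomic Models

Claude

*Autonomous unpublished manuscript*

Herron, Seidenfeld, and Wasserman (1997) proved that, in a finite model defined by bounds on the probabilities of atoms, a partition that strictly dilates an event can be coarsened to two cells that still do so. This paper gives a short, self-contained proof: take a maximal union of cells that strictly dilates the event, together with its complement. The same argument covers strict dilation by finite or countable partitions in the ε-contamination and total variation models. A six-point example shows that coarsening can fail for a general closed convex set of probabilities.

**1. Introduction.** Bayesians who agree about which events are null can expect accumulating evidence to bring their predictions together (Blackwell and Dubins 1962). A single experiment, however, may be certain to drive their opinions apart. It is natural to ask whether this effect can require an experiment with many outcomes, or whether one yes-or-no question about the outcome always suffices.

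Fix a nonempty set $M$ of probability measures on $(\Omega,\mathcal A)$ and an event $A$. Write $\underline P(A)$ and $\overline P(A)$ for the infimum and supremum of $P(A)$ over $M$. The bounds $\underline P(A|B)$ and $\overline P(A|B)$ are taken over those $P\in M$ with $P(B)>0$, and are defined when there is such a $P$. Call $B$

- an *upper dilator* if $\overline P(A|B)>\overline P(A)$;
- a *lower dilator* if $\underline P(A|B)<\underline P(A)$;
- a *strict dilator* if both inequalities hold;
- a *weak dilator* if both hold with equality allowed.

Replacing $A$ by $A^c$ exchanges upper and lower dilators. A partition *strictly dilates* $A$ if all its cells are strict dilators. It *dilates* $A$ if all its cells are weak dilators and at least one is an upper or lower dilator. A *coarsening* is obtained by merging cells, and it is *binary* if two cells remain.

Seidenfeld and Wasserman (1993) showed that, in the ε-contamination model, a finite dilating partition has a binary coarsening that dilates. Herron, Seidenfeld, and Wasserman (1997), hereafter HSW, proved the result for strict dilation in the atomic models defined in §2. This is their Theorem 2.4, with Corollary 2.10, and I take it to be the main theorem of their paper. Their proof uses three preliminary results on extreme probabilities and five lemmas, which concern marginalization, two kinds of covering, and labellings. It concludes with a combinatorial game on pairs of cells, and is then iterated to reach two cells. I know of no other earlier proof for general atomic models.

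HSW also proved coarsening for some cases of the total variation model and conjectured the remaining case. They asked (§7.2) whether one method could handle the different models, and whether coarsening ever fails. Pelessoni and Vicig (2022) later studied coarsening for vertical barrier models, which include the ε-contamination and total variation models. I have not examined their proofs, and I claim no priority for the statements about those two models.

Section 2 obtains the HSW theorem from one elementary lemma and the choice of a maximal set. Section 3 applies the same argument to other models, and §4 gives the counterexample. Concluding remarks are in §5. The proofs are collected in the Appendix, where the first two make up the entire proof of the main theorem.

**2. Atomic Models.** Let $\Omega$ be finite, with every subset an event, and let $0\le\beta\le\gamma$ be functions on $\Omega$. The set

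$$M=\{P;\ \beta(\omega)\le P(\{\omega\})\le\gamma(\omega)\text{ for all }\omega\in\Omega\},$$

assumed nonempty, is an *atomic lower and upper probability* (ALUP) model. HSW work with a $2\times n$ table of atoms whose bounds are attained and lie strictly between 0 and 1. These restrictions are not needed here.

*2.1 Dilation Conditions for the ALUP Model.* Write $AB$ for $A\cap B$, and put

$$d_P(B)=P(AB)-P(A)P(B).$$

The function $d_P$ is additive over disjoint events and $d_P(\Omega)=0$. It changes sign when $A$ is replaced by $A^c$. Let

$$M^*=\{P\in M;\ P(A)=\overline P(A)\},\qquad M_*=\{Q\in M;\ Q(A)=\underline P(A)\}.$$

LEMMA 2.1: *In an ALUP model, for every event $B$:*

*(a) $B$ is an upper dilator if and only if $d_P(B)>0$ for some $P\in M^*$.*

*(b) $B$ is a lower dilator if and only if $d_Q(B)<0$ for some $Q\in M_*$.*

REMARK: The ingredients of this lemma are known. The "if" directions are a sufficient condition of Seidenfeld and Wasserman (1993). The converses use a transfer of mass between atoms, as does HSW's Theorem 2.1, and for a single cell the resulting distributions appear in their Lemma 2.11. The simplification comes from using the lemma on a maximal union of cells.

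*2.2 Coarsening in the ALUP Model.* The main result is the following.

THEOREM 2.2: *Let $M$ be an ALUP model, and suppose that $\mathcal B=\{b_1,\dots,b_n\}$ strictly dilates $A$. Then some binary coarsening $\{D,D^c\}$ of $\mathcal B$ strictly dilates $A$. For $D$ one may take any set that is maximal, under inclusion, among the unions of cells that are strict dilators.*

For $n\ge3$ this contains both Theorem 2.4 and Corollary 2.10 of HSW. Their introduction defines the coarsening property in terms of dilation that need not be strict. That version has the same proof.

PROPOSITION 2.3: *Let $M$ be an ALUP model, and let every cell of $\mathcal B$ have positive lower probability. If $\mathcal B$ dilates $A$, then so does some binary coarsening of $\mathcal B$.*

**3. Total Variation and Other Models.** Now let $(\Omega,\mathcal A)$ be any measurable space. Say that $M$ satisfies the *extremal criterion* for $A$ if (a) and (b) of Lemma 2.1 hold for every event $B$.

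*3.1 Dilation Conditions.* Let $P_0$ be a probability measure and let $0\le\varepsilon\le1$.

LEMMA 3.1: *Each of the following sets satisfies the extremal criterion for $A$:*

*(i) the ε-contamination class $\{(1-\varepsilon)P_0+\varepsilon Q;\ Q\text{ any probability}\}$;*

*(ii) the total variation class $\{P;\ \sup_{E\in\mathcal A}|P(E)-P_0(E)|\le\varepsilon\}$;*

*(iii) for finite $\Omega$, the class $\{P;\ P(E)\le v(E)\text{ for all }E\subseteq\Omega\}$, where $v$ is monotone, $v(\emptyset)=0$, $v(\Omega)=1$, and $v$ is 2-alternating, that is, $v(E\cup F)+v(EF)\le v(E)+v(F)$;*

*(iv) any nonempty set on which $P(A)$ is constant, such as a Fréchet class with $A$ determined by one of the fixed margins.*

*3.2 Coarsening of Dilation.* The proof of Theorem 2.2 uses nothing about $M$ beyond the extremal criterion. Countable partitions reduce to finite ones by the device of HSW's Appendix 2, which merges a tail of cells into the first cell.

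THEOREM 3.2: *If $M$ satisfies the extremal criterion for $A$, then every finite or countable measurable partition that strictly dilates $A$ has a binary coarsening that strictly dilates $A$.*

REMARK: In the total variation model, no condition relates $\varepsilon$ to the probabilities of the cells. Thus, for strict dilation, Theorem 3.2 covers HSW's Theorem 3.5 and all four cases of their Appendix 1, including the conjectured one.

**4. A Model Where Coarsening Fails.** Some assumption on $M$ is needed. Let $\Omega$ have the six atoms $Ab_j$ and $A^cb_j$, for $j=1,2,3$. Let $P_1,P_2,P_3$ each give probability $1/3$ to every $b_j$, with the following values of $P_i(A|b_j)$.

| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $P_1$ | .3 | .9 | .9 |
| $P_2$ | .8 | .2 | .5 |
| $P_3$ | .1 | .6 | .2 |

PROPOSITION 4.1: *If $M$ is the convex hull of $P_1,P_2,P_3$, then $\{b_1,b_2,b_3\}$ strictly dilates $A$, but no coarsening with fewer cells dilates $A$.*

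**5. Concluding Remarks.**

*5.1 Summary.* In §2, coarsening for ALUP models was reduced to two facts:

(1) Dilators can be detected by the distributions that maximize or minimize $P(A)$.

(2) Given (1) and a strictly dilating partition, additivity forces the complement of a maximal strict dilator to be a strict dilator.

Section 3 verified (1) for several other models, which supplies a common method of the kind HSW asked for. Section 4 answered their question of whether coarsening can fail.

*5.2 Open questions.* The extremal criterion is a sufficient condition, and I have no characterization of the sets of probabilities for which coarsening holds. In particular, I have not determined whether it holds for all the symmetric neighborhoods of HSW's §5.

## Appendix: Proof of Results

PROOF OF LEMMA 2.1:

Part (b) is part (a) for $A^c$, so it suffices to prove (a). Put $u=\overline P(A)$. If $P\in M^*$ and $d_P(B)>0$, then $P(B)>0$ and $P(A|B)>u$.

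Conversely, suppose that $R\in M$ has $R(A|B)>u$. Starting from $R$, move mass from atoms of $A^c$ to atoms of $A$, staying within the bounds. Stop when every atom of $A$ is at its upper bound or every atom of $A^c$ is at its lower bound. In either case the resulting $P\in M$ maximizes the probability of $A$, so $P\in M^*$. No atom of $A$ has lost mass and no atom of $A^c$ has gained any. Therefore

$$d_P(B)=(1-u)P(AB)-uP(A^cB)\ \ge\ (1-u)R(AB)-uR(A^cB)>0. \tag{1}$$

□

PROOF OF THEOREM 2.2:

A maximal $D$ exists because each cell is a strict dilator, and $D\ne\Omega$ because $\Omega$ is not one. If $D^c$ is a single cell, the proof is complete. Suppose that it consists of $k\ge2$ cells. Lemma 2.1 is used throughout.

Choose $Q\in M_*$ with $d_Q(D)<0$. The values of $d_Q$ on the $k$ cells of $D^c$ sum to $-d_Q(D)$. Hence the cell $b\subseteq D^c$ with the smallest value satisfies

$$d_Q(D\cup b)\le(1-1/k)\,d_Q(D). \tag{2}$$

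The right side is negative, so $D\cup b$ is a lower dilator. By maximality of $D$, it is not an upper dilator.

The cell $b$ is an upper dilator, so choose $P\in M^*$ with $d_P(b)>0$. Since $D\cup b$ is not an upper dilator, $d_P(D\cup b)\le0$. Therefore

$$d_P(D^c)=-d_P(D)=d_P(b)-d_P(D\cup b) \tag{3}$$

is positive, and $D^c$ is an upper dilator.

Replacing $A$ by $A^c$ leaves the strict dilators unchanged, so the argument applies to the same $D$ and shows that $D^c$ is also a lower dilator. □

PROOF OF PROPOSITION 2.3:

Let $B$ be a nonempty union of cells. Since $M$ is compact and $\underline P(B)>0$, the conditional bounds are attained. The proof of Lemma 2.1, with equality allowed, then gives

$$\begin{aligned}
\overline P(A|B)\ge\overline P(A)&\iff d_P(B)\ge0\text{ for some }P\in M^*,\\
\underline P(A|B)\le\underline P(A)&\iff d_Q(B)\le0\text{ for some }Q\in M_*.
\end{aligned}$$

Consider the unions of cells that are weak dilators and are also upper or lower dilators. Some cell qualifies and $\Omega$ does not. Let $D$ be a maximal one. It suffices to show that $D^c$ is a weak dilator, and again one may assume that $D^c$ has $k\ge2$ cells.

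Choose $Q\in M_*$ with $d_Q(D)\le0$, and choose $b$ as in (2). Then $\underline P(A|D\cup b)\le\underline P(A)$, so by maximality $D\cup b$ is not an upper dilator. Choose $P\in M^*$ with $d_P(b)\ge0$. Then $d_P(D\cup b)\le0$, so (3) is nonnegative and $\overline P(A|D^c)\ge\overline P(A)$. Replacing $A$ by $A^c$ gives the other inequality. □

PROOF OF LEMMA 3.1:

As in Lemma 2.1, only the "only if" direction of (a) needs proof. Let $R\in M$ have $R(A|B)>u=\overline P(A)$. Then $u<1$, and there is a point $\omega\in AB$. By (1), it suffices to find $P\in M^*$ with $P(AB)\ge R(AB)$ and $P(A^cB)\le R(A^cB)$.

(i) Take $P=(1-\varepsilon)P_0+\varepsilon\delta_\omega$, where $\delta_\omega$ is the point mass at $\omega$. It maximizes the probabilities of $A$ and $AB$, and minimizes that of $A^cB$.

(ii) Put $t=\min\{\varepsilon,P_0(A^c)\}$ and $s=\min\{\varepsilon,P_0(A^cB)\}$, so that $0\le t-s\le P_0(A^cB^c)$. Remove mass $s$ from $A^cB$ and mass $t-s$ from $A^cB^c$ by scaling $P_0$ down on each set, and add mass $t$ at $\omega$. The resulting $P$ lies in $M$ and has $P(A)=\min\{P_0(A)+\varepsilon,1\}$, so $P\in M^*$. Since $u<1$, it follows that $t=\varepsilon$. Thus

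$$P(AB)=P_0(AB)+\varepsilon\ge R(AB),\qquad P(A^cB)=\max\{P_0(A^cB)-\varepsilon,0\}\le R(A^cB).$$

(iii) This is the greedy construction of Edmonds (1970) and Shapley (1971). List the points as $\omega_1,\dots,\omega_m$ so that $AB$, $A$ and $A\cup B^c$ are among the initial segments $S_i=\{\omega_1,\dots,\omega_i\}$, with $S_0=\emptyset$. Define a probability by $P(\{\omega_i\})=v(S_i)-v(S_{i-1})$. If $\omega_i\in E$, the 2-alternating inequality for $ES_i$ and $S_{i-1}$ gives

$$P(\{\omega_i\})\le v(ES_i)-v(ES_{i-1}).$$

Summing over $\omega_i\in E$ gives $P(E)\le v(E)$, so $P\in M$. Since $P=v$ on initial segments, $P$ maximizes the probabilities of $AB$, $A$ and $A\cup B^c$. The complement of the last set is $A^cB$.

(iv) Take $P=R$. □

PROOF OF THEOREM 3.2:

For a finite partition, the proof of Theorem 2.2 applies unchanged. For an infinite partition $\{b_1,b_2,\dots\}$, choose $P\in M^*$ and $Q\in M_*$ with $d_P(b_1)>0>d_Q(b_1)$. Put $T_m=\bigcup_{j>m}b_j$. By countable additivity, $d_P(T_m)$ and $d_Q(T_m)$ tend to 0. Hence $b_1\cup T_m$ is a strict dilator for large $m$. Apply the finite case to $\{b_1\cup T_m,b_2,\dots,b_m\}$. □

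PROOF OF PROPOSITION 4.1:

Every member of $M$ gives probability $1/3$ to each cell. So, for a nonempty union of cells $B$, the value $P(A|B)$ is affine in $P$, and its extremes occur among $P_1,P_2,P_3$. Averaging the relevant entries gives the following ranges.

| $B$ | $P_1$ | $P_2$ | $P_3$ | Range over $M$ |
|---|---|---|---|---|
| $\Omega$ | .70 | .50 | .30 | [.30, .70] |
| $b_1$ | .30 | .80 | .10 | [.10, .80] |
| $b_2$ | .90 | .20 | .60 | [.20, .90] |
| $b_3$ | .90 | .50 | .20 | [.20, .90] |
| $b_1\cup b_2$ | .60 | .50 | .35 | [.35, .60] |
| $b_1\cup b_3$ | .60 | .65 | .15 | [.15, .65] |
| $b_2\cup b_3$ | .90 | .35 | .40 | [.35, .90] |

The range for each cell contains $[.30,.70]$ in its interior. No range for a union of two cells contains $[.30,.70]$, so no binary coarsening dilates $A$. Neither does $\{\Omega\}$, since $\Omega$ is not an upper or lower dilator. □

## REFERENCES

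Blackwell, D. and L. Dubins (1962), "Merging of opinions with increasing information", *Ann. Math. Statist.* 33: 882–886.

Edmonds, J. (1970), "Submodular functions, matroids, and certain polyhedra", in *Combinatorial Structures and Their Applications.* New York: Gordon and Breach, pp. 69–87.

Herron, T., T. Seidenfeld, and L. Wasserman (1997), "Divisive conditioning: further results on dilation", *Philosophy of Science* 64: 411–444.

Pelessoni, R. and P. Vicig (2022), "Dilation properties of coherent Nearly-Linear models", *Internat. J. Approx. Reason.* 140: 211–231.

Seidenfeld, T. and L. Wasserman (1993), "Dilation for sets of probabilities", *Ann. Statist.* 21: 1139–1154.

Shapley, L. S. (1971), "Cores of convex games", *Internat. J. Game Theory* 1: 11–26.
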